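\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A sharp condition on the averaged noise for the stability of stochastic approximation schemes with tame set-valued maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper, we study stochastic approximation schemes whose drift is the negative generalized gradient of a semialgebraic potential. We prove that the energy inequality for a perturbed gradient flow survives, up to a constant factor, when the noise is replaced by its averages. If the noise accumulates to at most $\varpi(\tau)$ over any time window of length $\tau$, then the potential increases by at most $C\int(\varpi(\tau)/\tau)^2d\tau$ plus a term linear in the discretization error. The constant depends neither on the time horizon nor on the region visited. We use this to obtain a necessary and sufficient condition on the noise for stability: the scheme is uniformly stable for all Lipschitz potentials that grow at least like $\|x\|^\gamma$ if and only if $\varpi(\tau)=o(\tau^{1/(2-\gamma)})$. The results hold along each sample path. They allow constant step sizes, dependent or biased additive noise, and a non-additive noise component of unknown law.
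\end{abstract}

\section{Introduction}
Many algorithms in optimization and learning search for a zero of a set-valued map $F$ that can only be measured with noise. They take the form
\begin{equation}\label{sri}
X_{n+1}-X_n-a(n)M_{n+1}\in a(n)F(X_n),
\end{equation}
where $\{a(n)\}$ are step sizes and $\{M_n\}$ are noise terms. In \cite{bhs} the limit sets of recursion \eqref{sri} were described in terms of the differential inclusion (DI) $\dot x\in F(x)$, under two hypotheses. The first is the condition of Kushner and Clark \cite{kc} on the averages of the noise, which is known to be necessary for convergence in the classical root finding problem \cite{wck}. The second is \emph{stability}, that is, $\sup_n\|X_n\|<\infty$.

The second hypothesis is the difficult one. Without it, iterates that come close to an attracting set late enough still converge to it with high probability. This \emph{lock-in} property was quantified in \cite{borkar} for single-valued maps and in \cite{fr,yb} for set-valued maps. Yaji and Bhatnagar \cite{yb} used it to show that a scheme with a globally attracting set can be stabilized by resetting the iterates. For the unmodified scheme, the criteria of \cite{bm,rb} need the rescaled drift $F(cx)/c$ to have a stable limit, so they do not apply to a bounded drift. The supermartingale argument of \cite{bt} needs a Lyapunov function with Lipschitz gradient.

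A principal instance of \eqref{sri} is $F=-\partial f$, where $f$ is nonsmooth, nonconvex and \emph{tame}, for example semialgebraic. Convergence was proved in \cite{ddkl,bp} under the assumption of stability. In \cite{jl,blmp,xht}, stability was established for coercive $f$ when the step sizes and the noise are small enough, with a threshold depending on the initial condition. Quantitative estimates for noiseless iterates were obtained in \cite{ls,cs} from Lipschitz stratifications. All of these work inside a fixed compact set. In this paper we ask what takes the place of the Kushner--Clark condition when no such set is available, and hence for which noise sequences no stabilization is needed.

\subsection{Contributions and organization of the paper}
If $\dot x\in-\partial f(x)+\dot w$ on $[0,T]$, the chain rule gives
\begin{equation}\label{classical}
f(x(T))-f(x(0))+\frac{\|x(T)-x(0)\|^2}{2T}\le\frac12\int_0^T\|\dot w(t)\|^2dt.
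\end{equation}
This is of no use in stochastic approximation, where $\dot w$ is the noise and only its averages are small. Our main result (Theorem \ref{main}) is that for tame $f$ the right hand side can be replaced by
\[
C\Big(\delta+\int_0^T\Big(\frac{\varpi(\tau)}{\tau}\Big)^2d\tau\Big),\qquad \varpi(\tau):=\sup_{|t-s|\le\tau}\|w(t)-w(s)\|,
\]
where $\delta$ accounts for subgradients being evaluated at nearby points. No growth condition on $f$ is needed, and one constant $C$ serves for all $T$ and all of $\R^d$. In particular, the effect of a Lipschitz perturbation $w$ that stays bounded never builds up over time.

The assumptions are listed in section \ref{assm}. Section \ref{results} states the inequality and derives from it a descent estimate, a global lock-in bound and a convergence result that allows unbounded iterates. Section \ref{appl} gives the necessary and sufficient condition for uniform stability (Theorem \ref{stab}), and shows that neither tameness nor the gradient structure can be dropped.

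Theorem \ref{main} is proved in section \ref{prf}. As in the theory of Lipschitz stratifications (see \cite{par}), we extend tangent vectors to Lipschitz vector fields, and as in \cite{hy} we work with all scales at once. The fields are constructed from the finiteness principle of Fefferman and Shvartsman \cite{fs}. We integrate them along the trajectory by refining Riemann sums in the manner of Young \cite{young}. The trajectory is controlled only at the critical H\"older exponent $1/2$, where Young's estimate loses a logarithm. The key observation is that movements on well separated scales at the same instant must be nearly orthogonal, unless they are caused by the noise. Hence essentially only $d$ scales contribute, and the logarithm disappears.

Theorem \ref{stab} is proved in section \ref{prfstab}, and section \ref{concl} lists some open questions.

\section{Recursion and assumptions}\label{assm}
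Throughout, \emph{definable} refers to a fixed polynomially bounded o-minimal structure on the real field (see Appendix \ref{omin}). The reader may take it to mean semialgebraic. We write $U$ for the closed unit ball of $\R^d$.

Let $\mathcal I$ be a finite set. We consider the recursion
\begin{equation}\label{rec}
X_{n+1}-X_n-a(n)M_{n+1}\in-a(n)D_{Z_n}(X_n),
\end{equation}
where $M_n\in\R^d$, $Z_n\in\mathcal I$ and, for some constant $K>0$,
\begin{itemize}
\item[(A1)] for every $i\in\mathcal I$,
\begin{itemize}
\item[(i)] $D_i$ is a definable, locally bounded set-valued map on $\R^d$, with closed graph and non-empty convex values,
\item[(ii)] there is a definable, locally Lipschitz $f_i:\R^d\to\R$ such that, for every absolutely continuous curve $x(\cdot)$ and almost every $t$, $\frac{d}{dt}f_i(x(t))=\ip{g}{\dot x(t)}$ for all $g\in D_i(x(t))$,
\item[(iii)] $D_i(x)\subseteq KU$ for every $x$;
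\end{itemize}
\item[(A2)] $0<a(n)\le K$ and $\sum_na(n)=\infty$;
\item[(A3)] there is a probability vector $(\pi_i)_{i\in\mathcal I}$ with positive entries such that, for all $i$ and $n$,
\[
\Big|\sum_{k=0}^na(k)(1_{\{Z_k=i\}}-\pi_i)\Big|\le K.
\]
\end{itemize}
The \emph{potential} is $f:=\sum_i\pi_if_i$ and the \emph{mean field} is $F:=-\sum_i\pi_iD_i$.

Conditions (A1)(i)--(ii) say that $D_i$ is a \emph{conservative field} for $f_i$. They hold for the Clarke subdifferential of a definable locally Lipschitz function \cite{ddkl}, and for the fields produced by automatic differentiation \cite{bp}. Assumption (A2) does not require the step sizes to vanish. Assumption (A3) constrains only the frequencies of the non-additive noise $Z_n$. It is void if $|\mathcal I|=1$, in which case \eqref{rec} is \eqref{sri}. Nothing is assumed so far about $\{M_n\}$. When the noise is random, our statements apply to each sample path.

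\begin{remark}
Let the step sizes be non-increasing. Summation by parts shows that (A3) holds when $\mathcal I$ is swept through repeatedly, in an order that may depend on the iterates. By the usual Poisson equation argument, it also holds almost surely, with a random $K$, when $\{Z_n\}$ is an irreducible Markov chain and $\sum_na(n)^2<\infty$.
\end{remark}

\section{Energy inequality for stochastic recursive inclusions}\label{results}
\subsection{Summary of the analysis under stability}
Let $t(n):=\sum_{k<n}a(k)$, and let $W$ be the piecewise linear function with $W(t(n))=\sum_{k<n}a(k)M_{k+1}$. The errors after iteration $n_0$ are measured by
\begin{align*}
\varpi_{n_0}(\tau)&:=\sup\{\|W(t)-W(s)\|:\ t(n_0)\le s\le t\le s+\tau\},\\
\epsilon(n_0)&:=\sup_{n\ge n_0}a(n)+\sup_{n\ge n_0}\max_i\Big|\sum_{k=n_0}^na(k)(1_{\{Z_k=i\}}-\pi_i)\Big|.
\end{align*}
The Kushner--Clark condition reads $\varpi_n(1)\to0$. The following combines \cite{bhs} with the chain rule and the Sard theorem for definable conservative fields (see \cite{ddkl,bp}).

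\begin{theorem}\label{known}
Assume (A1), (A2), $|\mathcal I|=1$, $a(n)\to0$ and $\varpi_n(1)\to0$. If $\sup_n\|X_n\|<\infty$, then $f(X_n)$ converges and every limit point $x$ of $\{X_n\}$ satisfies $0\in F(x)$.
\end{theorem}

\subsection{Main result and its implications}
For $\delta>0$, let
\[
G_i^\delta(x):=\{g:\ \text{for some }x',\ g\in D_i(x'),\ \|g\|\,\|x'-x\|\le\delta,\ |f_i(x')-f_i(x)|\le\delta\},
\qquad G^\delta:=\sum_i\pi_iG_i^\delta.
\]

\begin{definition}
A \emph{$\delta$-path} on a compact interval $I$ is a pair of Lipschitz maps $x,w:I\to\R^d$ such that
\[
g(t):=\dot w(t)-\dot x(t)\in\mathrm{co}\,G^\delta(x(t))\quad\text{for almost every }t.
\]
Its \emph{modulus} is $\varpi(\tau):=\sup\{\|w(t)-w(s)\|:s,t\in I,\ |t-s|\le\tau\}$. For $T>0$ we put
\[
\theta(T):=\delta+\int_0^T\Big(\frac{\varpi(\tau)}{\tau}\Big)^2d\tau,
\]
and we call $\theta:=\theta(|I|)$ the \emph{error} of the path.
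\end{definition}

\begin{theorem}[Energy inequality]\label{main}
Assume (A1)(i)--(ii). There is a constant $C$, depending only on $(f_i,D_i,\pi_i)_{i\in\mathcal I}$, such that for all $\delta,T>0$, every $\delta$-path on $[0,T]$ has the following properties.
\begin{itemize}
\item[(a)] $\displaystyle f(x(T))-f(x(0))+\frac{\|x(T)-x(0)\|^2}{2T}\le C\,\theta(T)$.
\item[(b)] If $h:=f(x(T))-f(x(0))>0$ and $\|x(t)-x(0)\|\le R$ for all $t$, then $h\le C\,\theta(R^2/h)$.
\end{itemize}
\end{theorem}

Part (b) does not involve $T$. It says that a rise by $h$ within distance $R$ can only be caused by the noise on time scales up to $R^2/h$, however long one waits.

To apply the theorem to recursion \eqref{rec}, put
\[
\Theta(n_0,T):=\epsilon(n_0)+\varpi_{n_0}(1)+\int_1^{T+2}\Big(\frac{\varpi_{n_0}(\tau)}{\tau}\Big)^2d\tau.
\]
Below, $C'$ denotes constants that depend only on $K$ and $(f_i,D_i,\pi_i)_{i\in\mathcal I}$. The next lemma is proved in Appendix \ref{prfint}.

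\begin{lemma}\label{interp}
Assume (A1)--(A3) and $\varpi_{n_0}(1)<\infty$, and let $\{X_n\}_{n\ge n_0}$ satisfy \eqref{rec}. There are Lipschitz maps $x,w:[0,\infty)\to\R^d$ such that, with $r:=C'(\epsilon(n_0)+\varpi_{n_0}(1))$,
\begin{itemize}
\item[(a)] $\|x(t(n)-t(n_0))-X_n\|\le r$ for $n\ge n_0$, and every $x(t)$ lies within $r$ of some $X_n$ with $n\ge n_0$,
\item[(b)] $\dot w(t)-\dot x(t)\in\sum_i\pi_iD_i(x(t)+rU)$ for almost every $t$,
\item[(c)] on every compact interval, $(x,w)$ is a $Kr$-path with $\theta(T)\le C'\Theta(n_0,T)$ for all $T$.
\end{itemize}
\end{lemma}

There are three immediate implications.
\begin{itemize}
\item[(1)] Theorem \ref{main}(a) and Lemma \ref{interp} give a descent estimate for the recursion.
\begin{corollary}\label{descent}
Under (A1)--(A3), $f(X_n)\le f(X_{n_0})+C'\,\Theta(n_0,t(n)-t(n_0))$ for all $n>n_0$.
\end{corollary}
For example, take a constant step size $a$, no additive noise, and repeated sweeps through $\mathcal I$. Then $f$ never increases by more than a constant times $a$, from any starting point and over any number of iterations. The function $f(x)=|x|$ shows that this order is optimal.

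\item[(2)] Let $|\mathcal I|=1$, let $\{M_n\}$ be martingale differences bounded by $K$, and let $b(n):=\sum_{k\ge n}a(k)^2<\infty$. With $S:=\sup_{t\ge t(n_0)}\|W(t)-W(t(n_0))\|$ we have $\Theta(n_0,\infty)\le\sqrt{b(n_0)}+2S+4S^2$. Corollary \ref{descent} and the maximal Azuma inequality give $\tilde K>0$ such that, for all $n_0$ and $\eta\in(0,1]$,
\[
\mathbb P\Big(\sup_{n\ge n_0}f(X_n)\le f(X_{n_0})+\eta\ \Big|\ \mathcal F_{n_0}\Big)\ge1-2d\,e^{-\tilde K\eta^2/b(n_0)}.
\]
(If $C'\sqrt{b(n_0)}>\eta/2$, the right hand side is negative for small $\tilde K$.) This has the form of the lock-in bound of \cite{yb}. It holds for all sublevel sets, bounded or not, with one constant and no waiting time.

\item[(3)] The stability assumption in Theorem \ref{known} can be traded for an integral test on the noise.
\begin{corollary}\label{conv}
Assume (A1)--(A3), $\inf f>-\infty$, $\epsilon(n)\to0$, $\varpi_n(1)\to0$ and $\int_1^\infty(\varpi_0(\tau)/\tau)^2d\tau<\infty$. Then $f(X_n)$ converges, and for every $r>0$ the distance from $0$ to $\sum_i\pi_i\,\mathrm{co}\,D_i(X_n+rU)$ tends to zero. In particular, $0\in F(x)$ at every limit point $x$ of $\{X_n\}$.
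\end{corollary}
\begin{proof}
Since $\varpi_n(\tau)\le\min\{\varpi_0(\tau),(1+\tau)\varpi_n(1)\}$, dominated convergence gives $\Theta(n,\infty)\to0$. By Corollary \ref{descent}, $f(X_n)$ is bounded and $\limsup f(X_n)\le\liminf f(X_n)$.

Consider the path of Lemma \ref{interp} on $[0,1]$ and let $n_0\to\infty$. Its error tends to zero, and so do the increments of $w$ and of $f(x(\cdot))$. By Theorem \ref{main}(a), the increments of $x$ tend to zero uniformly as well. Hence $\int_0^1g(t)dt\to0$. By Lemma \ref{interp}(b), this vector lies in $\sum_i\pi_i\,\mathrm{co}\,D_i(X_{n_0}+rU)$ for large $n_0$. The last claim follows from (A1)(i).
\end{proof}
The conditions on $\{M_n\}$ hold, for instance, whenever $\sum_na(n)M_{n+1}$ converges.
\end{itemize}

\begin{remark}
Theorem \ref{main} fails if logarithms are allowed. Let $f(x)=x$ for $x\ge0$ and $f(x)=\log(1-x)$ for $x<0$. For $x\ge0$, the point $x'=1-e^x$ shows that $-e^{-x}\in G^2(x)$. So $x(t)=\log(1+t)$, $w=0$, is a $2$-path along which $f\to\infty$.
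\end{remark}

\section{Application: Stability without resetting}\label{appl}
We call recursion \eqref{rec} \emph{uniformly stable} if, for every $\eta>0$, there is $\ell_0>0$ such that every solution, started at any index $n_0$ from any point, satisfies
\[
\sup_{n\ge n_0}f(X_n)\le(1+\eta)\max\{f(X_{n_0}),\ell_0\}.
\]
For coercive $f$, this implies that all solutions are bounded. We say that $f$ has \emph{growth $\gamma$} if $\liminf_{\|x\|\to\infty}f(x)/\|x\|^\gamma>0$. Every coercive definable $f$ has growth $\gamma$ for some $\gamma>0$, because $\sup\{\|x\|:f(x)\le\ell\}$ is polynomially bounded in $\ell$.

\begin{theorem}[Exact noise condition]\label{stab}
Fix a rational $\gamma\in(0,1]$, step sizes satisfying (A2) and a sequence $\{M_n\}$. The following are equivalent.
\begin{itemize}
\item[(a)] $\varpi_0(\tau)=o(\tau^{1/(2-\gamma)})$ as $\tau\to\infty$.
\item[(b)] Recursion \eqref{rec} is uniformly stable whenever (A1) and (A3) hold and $f$ has growth $\gamma$.
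\end{itemize}
Consequently, it is uniformly stable for all coercive potentials if and only if $\varpi_0(\tau)\le\tau^{1/2+o(1)}$.
\end{theorem}

Necessity is shown with multiples of the smooth radial function $(1+\|x\|^2)^{\gamma/2}$. Thus the ridges and valleys of a tame potential, however thin they become at infinity, do not change the threshold. The standard martingale noise models fall below it.

\begin{corollary}\label{mart}
Assume (A1)--(A3) with deterministic step sizes, and let $f$ be coercive. Let $\{M_n\}$ be martingale differences satisfying one of the following:
\begin{itemize}
\item[(a)] $\sup_n\mathbb E\|M_n\|^q<\infty$ and $\sum_na(n)^{1+q/2}<\infty$, for some $q\ge2$,
\item[(b)] $\mathbb E[e^{\ip{v}{M_{n+1}}}|\mathcal F_n]\le e^{K\|v\|^2}$ for all $v$, and $\sum_ne^{-\lambda/a(n)}<\infty$ for all $\lambda>0$.
\end{itemize}
Then $\sup_n\|X_n\|<\infty$ almost surely.
\end{corollary}

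These are the hypotheses under which the Kushner--Clark condition is verified in \cite[Section 4]{benaim}. So for $|\mathcal I|=1$ the conclusion of Theorem \ref{known} holds almost surely.

\begin{remark}
The gradient structure is needed only near infinity. If the drift is replaced inside a ball by an arbitrary bounded set-valued map, then the excursions outside the ball start at bounded levels of $f$. Under Theorem \ref{stab}(a), uniform stability keeps them bounded.
\end{remark}

In the next two examples there is no noise, the drift is bounded and the origin is globally attracting, and yet the iterates diverge. For such schemes a mechanism like the resetting of \cite{yb} is needed.
\begin{itemize}
\item[(1)] \emph{A gradient that is not tame.} In $\R^2$ let $\psi(x)=(1+\|x\|^2)^{1/2}$, $p_0=(2,0)$ and $p_{n+1}=p_n+a(n)\nabla\psi(p_n)$, so that $p_n\to\infty$. Take disjoint discs with centers $p_n$ and radii $r_n\le1$, and a smooth $\chi$ equal to $\pi$ near $0$ and to $0$ near $1$. Let $\Psi$ rotate each point $x$ of the $n$-th disc about $p_n$ by the angle $\chi(\|x-p_n\|/r_n)$, and fix all other points. Then $f=\psi\circ\Psi$ is smooth, Lipschitz and coercive, and $0$ is its only critical point. Since $\nabla f(p_n)=-\nabla\psi(p_n)$, the sequence $X_n=p_n$ solves the recursion.

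\item[(2)] \emph{A tame map that is not a gradient.} With $\mathrm{sgn}\,0=1$, take $a(n)=(n+1)^{-2/3}$ and the drift
\[
(x,y)\mapsto\big(-\mathrm{sgn}\,x+4\cdot1_{\{x\ge1,\ x^4|y|\ge1\}},\ -\mathrm{sgn}\,y\big).
\]
Let $F$ be the smallest convex-valued map with closed graph that contains it. Solutions of the DI reach $y=0$ and then move to the origin. The iterates satisfy $|y_j|+|y_{j+1}|\ge a(j)$. So, as long as $x_n\ge1$ and $x_n^4a(n)\ge2$, the indicator equals one in at least one of any two consecutive steps $j,j+1$, and together they increase $x$ by at least $3a(j+1)-a(j)\ge a(j+1)$. This gives $x_n\ge x_0-c_1+c_2n^{1/3}$ with absolute constants $c_1,c_2>0$. For large $x_0$ the two conditions therefore persist, and $x_n\to\infty$.
\end{itemize}

\section{Proof of the energy inequality (Thm.~\ref{main})}\label{prf}
The proof has four parts.
\begin{itemize}
\item[(a)] For any sequence of rescalings of the data, we construct Lipschitz vector fields whose inner product with the subgradients is nearly constant.
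\item[(b)] We deduce that every curve has a sizeable piece whose direction extends to such a field.
\item[(c)] We show that, when a Lipschitz field is paired with $g$ and averaged along a path, it can be frozen at one point at a bounded cost.
\item[(d)] We show that a violation of the inequality reproduces itself on ever smaller scales, and that there is no room for this in $\R^d$.
\end{itemize}

Given $z\in\R^d$, $c\in\R$ and $\rho,h>0$, \emph{rescaling} replaces $f_i$, $D_i$ and $\delta$ by
\[
\frac{f_i(z+\rho\,\cdot)-c}{h},\qquad\frac\rho hD_i(z+\rho\,\cdot),\qquad\frac\delta h.
\]
A \emph{system} is a rescaling of the original data together with a value of $\delta$. Systems satisfy (A1)(i)--(ii), and they form a definable family that is closed under rescaling. We denote the parameter of this family by $p$.

A path is rescaled by shifting $x$ by $z$, dividing $x$ and $w$ by $\rho$, and measuring time in units of $\rho^2/h$. A vector field $\xi$ becomes $\xi(z+\rho\,\cdot)/\rho$ and keeps its Lipschitz constant. The error, the increments of $f$, the quotients $\|x(t)-x(s)\|^2/(t-s)$ and the products $\ip g\xi$ are all divided by $h$.

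A modulus is non-decreasing and subadditive. Therefore
\begin{equation}\label{mod}
\varpi(\tau')\le\Big(1+\frac{\tau'}{\tau}\Big)\varpi(\tau),\qquad\qquad\sum_{j\ge0}\frac{\varpi(2^{-j}\tau)^2}{2^{-j}\tau}\le8\,\theta(\tau).
\end{equation}
The second inequality follows from the first, which gives $\varpi(s)/s\ge\varpi(\tau)/(2\tau)$ for $s\le\tau$.

We fix a non-principal ultrafilter on $\mathbb N$. ``For most $n$'' means for all $n$ in some member of it. In this section, limits in $n$ and the symbols $O(\cdot)$ and $o(\cdot)$ refer to this ultrafilter, so every bounded sequence has a limit.

\subsection{Lipschitz lifts}
Fix a sequence of systems, with parameters $p_n$, potentials $f^n$ and maps $G^n:=G^{\delta_n}$, such that $\delta_n\to0$.

\begin{definition}
A vector $(e,\sigma)\in\R^d\times\R$ is \emph{liftable} at the point $(z,c)\in\R^d\times\R$ if for every $\eta>0$ there are $A,r>0$ with the following property. For most $n$, there is an $A$-Lipschitz map $\xi_n:\R^d\to\R^d$, called a \emph{lift}, such that $\xi_n(z)=e$ and
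\begin{equation}\label{lift}
|\ip{g}{\xi_n(x)}-\sigma|\le\eta\quad\text{whenever}\quad g\in G^n(x),\ \ \|x-z\|\le r,\ \ |f^n(x)-c|\le r.
\end{equation}
\end{definition}

Inequality \eqref{lift} then holds for $g\in\mathrm{co}\,G^n(x)$ too. We need two tools. The first is \cite[Theorem 1.2]{fs} with target space $\R^d$. The second, proved in Appendix \ref{omin}, is the only place in this section where polynomial boundedness is used.

\begin{theorem}[Fefferman--Shvartsman]\label{FS}
Let a non-empty compact convex subset of $\R^d$ be assigned to each point of a pseudometric space. If the restriction of this map to every set of at most $2^d$ points has an $A$-Lipschitz selection, then the map has a $\gamma_dA$-Lipschitz selection, where $\gamma_d$ depends only on $d$.
\end{theorem}

\begin{lemma}\label{logder}
Consider a definable family of $\R^d$-valued functions on subsets of a compact interval. For every $\lambda>0$ there is $A$ such that, for each member $u$ of the family, the set $\{s:\|u'(s)\|>A\|u(s)\|\}$ has measure at most $\lambda$.
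\end{lemma}

\begin{lemma}\label{lifting}
\begin{itemize}
\item[(a)] If $P(s)=(z(s),c(s))$ is a definable $C^1$ curve on an open interval, then $P'(s)$ is liftable at $P(s)$ for some $s$.
\item[(b)] There is a stratification of $\R^{d+1}$ such that every vector tangent to a stratum at a point is liftable at that point.
\end{itemize}
\end{lemma}
\begin{proof}
Let $N=2^d$, $x_0=z$ and $v_0=e$. Given a system and numbers $\eta,A,r$, consider the following condition.
\begin{itemize}
\item[(FC)] For any $N$ pairs $(x_j,g_j)$ as in \eqref{lift}, there are $v_1,\dots,v_N\in\R^d$ such that $|\ip{g_j}{v_j}-\sigma|\le\eta$ for $j\ge1$, and $\|v_j-v_k\|\le A\|x_j-x_k\|$ for $j,k\ge0$.
\end{itemize}
The existence of a lift implies (FC). Conversely, assume (FC). Take the set of all pairs $(x,g)$ as in \eqref{lift}, with one extra point located at $z$, and give it the pseudometric $\|x-x'\|$. Assign $\{e\}$ to the extra point and $\{v\in e+ArU:|\ip gv-\sigma|\le\eta\}$ to $(x,g)$. Theorem \ref{FS} gives a selection, which depends only on $x$. By Kirszbraun's theorem it extends to a lift with constant $\gamma_dA$.

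So liftability can be defined through (FC). This is a first order condition on $(p,z,c,e,\sigma,\eta,A,r)$. By (O4) and (O1) of Appendix \ref{omin}, liftability is therefore a definable property of $(z,c,e,\sigma)$. Adding and scaling lifts shows that the liftable vectors at a point form a linear space.

(a) Suppose the claim is false. By definable choice and (O2), there are a compact interval $J$ and a single $\eta>0$ such that, for every $s\in J$ and all $A,r$, (FC) fails at $(P(s),P'(s))$ for most $n$.

Let $Y(p,A,r)$ be the set of $s\in J$ at which (FC) fails for the system $p$. On this set choose pairs $(x_j(s),g_j(s))$ that witness the failure, and write $g_j=\sum_i\pi_ig_{ji}$ with
\[
g_{ji}\in D_i(x_{ji}),\qquad\|g_{ji}\|\,\|x_{ji}-x_j\|\le\delta,\qquad|f_i(x_{ji})-f_i(x_j)|\le\delta.
\]
All of these choices can be made definably in $(s,p,A,r)$. Put
\[
\alpha_j:=f(x_j)-c,\qquad\beta_{ji}:=f_i(x_{ji})-f_i(x_j).
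\]
These functions of $s$ are bounded by $r$ when $\delta\le r$. Let $k_0$ bound the number of components of the sets $Y(p,A,r)$. The following two estimates are uniform over the whole family.
\begin{itemize}
\item By (O2), we can fix $r$ so small that, when $\delta\le r$, all $|\alpha_j'|$ and $|\beta_{ji}'|$ are at most $\eta/3$ outside a set of measure $|J|/(3k_0)$.
\item By Lemma \ref{logder}, we can fix $A$ so large that, outside a set of measure $|J|/(3k_0)$, we have $\|u'\|\le A\|u\|$ for all $u=x_j-x_k$ $(j,k\ge0)$ and all $u=x_{ji}-x_j$.
\end{itemize}
For most $n$ we have $\delta_n\le r$ and $A\delta_n\le\eta/3$, and $Y(p_n,A,r)$ contains the $k_0+1$ points that divide $J$ into $k_0$ equal parts. It then contains an interval of length $|J|/k_0$. Choose $s$ in this interval, outside the two exceptional sets, at which all the functions involved are differentiable and the chain rule holds for each curve $x_{ji}$.

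Put $v_j:=x_j'(s)$. Then $\|v_j-v_k\|\le A\|x_j-x_k\|$, and by the chain rule,
\[
\ip{g_j}{v_j}=\sum_i\pi_i\Big[(f_i\circ x_{ji})'-\ip{g_{ji}}{(x_{ji}-x_j)'}\Big]
=c'+\alpha_j'+\sum_i\pi_i\Big[\beta_{ji}'-\ip{g_{ji}}{(x_{ji}-x_j)'}\Big].
\]
The last inner product is at most $A\delta_n$ in absolute value. Hence $|\ip{g_j}{v_j}-c'|\le\eta$, which contradicts the choice of the witnesses.

(b) Consider a $C^1$ cell of dimension $k\ge1$, parametrized by an open subset of $\R^k$. By (a), the definable set on which the $j$-th coordinate vector is not liftable contains no segment in the $j$-th direction. So it has dimension less than $k$. By linearity, all tangent vectors are liftable outside the union of these $k$ sets. Starting from $\R^{d+1}$ and descending in dimension, we get a finite partition into cells with the required property. Any stratification that refines it has the property too.
\end{proof}

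\subsection{Crossings}
For an interval $J=[s,t]$ and a function $u$, write $\Delta_Ju:=u(t)-u(s)$.

\begin{lemma}\label{cross}
There is $B\ge1$ with the following property. Take any system with $\delta\le1$, any $\rho>0$ and any continuous curve $x$ whose endpoints are at least $\rho$ apart. Then there are a subinterval $L$ and a $B$-Lipschitz field $\xi$ such that, with $e_L:=\Delta_Lx/\|\Delta_Lx\|$,
\begin{itemize}
\item[(a)] $\|\Delta_Lx\|\ge\rho/B$ and $\mathrm{diam}\,x(L)\le\rho$,
\item[(b)] $|\ip g{\xi(y)}|\le B$ whenever $g\in\mathrm{co}\,G^\delta(y)$, $|f(y)|\le1$ and $\mathrm{dist}(y,x(L))\le\rho/B$,
\item[(c)] $\|\xi(x(t))/\rho-e_L\|\le1/(4d)$ for all $t\in L$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that for every $n$ some system and some curve $x_n$ violate the statement with $B=n$. After rescaling with $h=1$, we may assume that $\rho=1$ and that $x_n$ starts at $0$. Now divide $f_i$, $D_i$ and $\delta$ in the $n$-th system by $n$. Then $\delta_n\to0$, and Lemma \ref{lifting}(b) applies.

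Let $Y$ be the set of all finite limits of sequences $x_n(t_n)$. Among the strata that meet $Y\times\{0\}$, choose one, $S$, of largest dimension. Take $(z,0)\in S$ with $z=\lim x_n(t_n)$. Any other stratum whose closure contains $(z,0)$ has larger dimension. So $Y\times\{0\}$ is contained in $S$ near $(z,0)$.

Let $0<r'<1/2$. One endpoint of $x_n$ lies outside $z+r'U$. For most $n$, we follow the curve from $t_n$ towards that endpoint until it first meets the boundary of this ball. This defines an interval $L_n$. The meeting points converge to some $z(r')\in Y$ with $\|z(r')-z\|=r'$. Along a sequence $r'\to0$, the vectors $(z(r')-z)/r'$ converge to a unit vector $e$, and $(e,0)$ is tangent to $S$.

Take lifts $\xi_n$ of $(e,0)$ with $\eta=1$ and constants $A,r$. Choose $r'\le r/2$ in the above sequence such that $Ar'+\|(z(r')-z)/r'-e\|<1/(4d)$. Before the division by $n$, inequality \eqref{lift} reads $|\ip g{\xi_n(y)}|\le n$ for $\|y-z\|\le r$ and $|f(y)|\le nr$. So for most $n$, the interval $L_n$ and one of the fields $\pm\xi_n$ satisfy (a)--(c) with $B=n$. This is a contradiction.
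\end{proof}

\subsection{Averaging along a path}
For a path with error $\theta$ and a subinterval $J$, define
\[
m(J):=\theta+\sup_{L\subseteq J}\Big(|\Delta_L(f\circ x)|+\frac{\|\Delta_Lx\|^2}{|L|}\Big),\qquad
\bar g(J):=\frac1{|J|}\int_Jg(t)\,dt=\frac{\Delta_Jw-\Delta_Jx}{|J|}.
\]
The quotient in $m$ is taken to be zero if $L$ is a point. Since $x$ is Lipschitz, $m(J)$ depends continuously on the endpoints of $J$. By \eqref{mod},
\begin{equation}\label{gbar}
\|\bar g(J)\|\le4\sqrt{m(J)/|J|}.
\end{equation}

\begin{lemma}\label{avg}
There is $C_1$ such that, for every system, path, subinterval $J$, time $u\in J$ and Lipschitz field $\xi$,
\begin{equation}\label{avgeq}
\Big|\ip{\xi(x(u))}{\bar g(J)}-\frac1{|J|}\int_J\ip{\xi(x(t))}{g(t)}\,dt\Big|\le C_1\,\mathrm{Lip}(\xi)\,m(J).
\end{equation}
\end{lemma}
\begin{proof}
Rescale so that $m(J)=1$ and $f(x(\cdot))$ vanishes at the left endpoint of $J$. Then $\delta\le\theta\le1$, $|f(x(t))|\le1$ on $J$, and $\|\Delta_Lx\|^2\le|L|$ for $L\subseteq J$.

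Let $\mathcal A$ be the supremum of the left hand side of \eqref{avgeq} over all subintervals $J'\subseteq J$ (in place of $J$), all $u\in J'$ and all $1$-Lipschitz $\xi$. It is finite because $x$ and $w$ are Lipschitz. We shall prove
\begin{equation}\label{boot}
\mathcal A\le C_2\big(1+\log(1+\mathcal A)\big),
\end{equation}
with $C_2$ depending only on $d$ and $B$. This bounds $\mathcal A$ and proves the lemma.

Fix $J'$, of length $\tau$, and a $1$-Lipschitz $\xi$. By \eqref{gbar}, moving $u$ to the left endpoint of $J'$ changes the expression by at most $4$.

\emph{Step 1 \textbf{(Riemann sums)}:} Let $\rho_k:=2^{-k}\sqrt\tau$ and $\mathcal P_0:=\{J'\}$. The partition $\mathcal P_k$ is obtained by cutting each interval of $\mathcal P_{k-1}$, from left to right, whenever $x$ reaches distance $\rho_k$ from its position at the previous cut. Let $Q_k$ be the number of intervals in $\mathcal P_k$. Let $N_k$ be the number of those over which $x$ has an increment of norm $\rho_k$; we call them \emph{crossings of scale $\rho_k$}. Then $Q_k\le Q_{k-1}+N_k$, and so
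\[
V:=\sum_{k\ge0}Q_k\rho_k^2\le\frac43\Big(\tau+\sum_{k\ge1}N_k\rho_k^2\Big).
\]
The sums $S_k:=\sum_{[s,t]\in\mathcal P_k}\ip{\xi(x(s))}{\int_s^tg}$ converge to $S_\infty:=\int_{J'}\ip{\xi(x)}g$. By the first inequality in \eqref{mod},
\[
|S_k-S_{k-1}|\le2\rho_k\sum_{L\in\mathcal P_k}\big(\|\Delta_Lx\|+\|\Delta_Lw\|\big)\le2Q_k\rho_k^2+4\rho_kQ_k\,\varpi(\tau/Q_k).
\]
Group together the indices $k$ with $2^j\le Q_k<2^{j+1}$, and let $k(j)$ be the first index in a non-empty group. The sum of $\rho_kQ_k\varpi(\tau/Q_k)$ over this group is at most
\[
4\cdot2^j\rho_{k(j)}\varpi(2^{-j}\tau)\le2Q_{k(j)}\rho_{k(j)}^2+2\cdot2^j\varpi(2^{-j}\tau)^2.
\]
Summing over $j$ and using \eqref{mod}, we get $|S_\infty-S_0|\le10V+64\tau$. It remains to bound $\sum_{k\ge1}N_k\rho_k^2$.

\emph{Step 2 \textbf{(Selected intervals)}:} Apply Lemma \ref{cross} to each crossing, with $\rho$ equal to its scale. We get a \emph{selected} interval $L$ and a field $\xi_L$. Give $L$ the \emph{weight} $\rho^2/|L|$. This is at most $B^2$, since $\rho^2/B^2\le\|\Delta_Lx\|^2\le|L|$. Then
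\[
\sum_{k\ge1}N_k\rho_k^2=\int_{J'}\big(\text{total weight of the selected intervals that contain }t\big)\,dt.
\]
Fix a time $t$ that is not a cut point. It lies in at most one selected interval of each scale. We bound the total weight of these intervals, calling $L$ \emph{noisy} if $\|\Delta_Lw\|\ge\|\Delta_Lx\|/(8d)$.

\emph{Step 3 \textbf{(Noisy intervals)}:} If $L$ is noisy and $2^{-j-1}\tau<|L|\le2^{-j}\tau$, then its scale is at most $8dB\,\varpi(2^{-j}\tau)$. The scales are distinct terms of a geometric sequence. So the total weight of these intervals is at most $\frac83(8dB)^2\varpi(2^{-j}\tau)^2/(2^{-j}\tau)$. By \eqref{mod}, the sum over $j$ is bounded in terms of $d$ and $B$.

\emph{Step 4 \textbf{(The other intervals)}:} Let $\beta\le B^2$ and $\Lambda:=8dB^3(1+\mathcal A)/\beta$. Suppose that $L$ and $L'$ contain $t$, are not noisy, have weights in $(\beta/2,\beta]$, and have scales $\rho\ge\Lambda\rho'$.

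Since $\Lambda\ge B$, the set $x(L')$ lies within $\rho/B$ of $x(t)\in x(L)$. So Lemma \ref{cross}(b) applies to $\xi_L$ along $L'$. By the definition of $\mathcal A$,
\[
|\ip{\xi_L(x(t))}{\bar g(L')}|\le B(1+\mathcal A).
\]
We have $\Delta_{L'}x=\Delta_{L'}w-|L'|\bar g(L')$, with $\|\Delta_{L'}x\|\ge\rho'/B$ and $|L'|\le2\rho'^2/\beta$. By Lemma \ref{cross}(c), $\xi_L(x(t))/\rho$ is within $1/(4d)$ of $e_L$, and so has norm at most $2$. Therefore
\[
|\ip{e_L}{e_{L'}}|\le\frac1{4d}+\frac2{8d}+\frac{2B^2(1+\mathcal A)\rho'}{\beta\rho}\le\frac3{4d}.
\]
There cannot be $d+1$ unit vectors in $\R^d$ with such inner products, because their Gram matrix would be strictly diagonally dominant. Hence at most $d(1+\log_2\Lambda)$ of the intervals under consideration have weight in $(\beta/2,\beta]$.

Summing over $\beta=2^{-j}B^2$, $j\ge0$, bounds their total weight by a constant times $1+\log(1+\mathcal A)$. Together with Steps 1--3, this proves \eqref{boot}.
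\end{proof}

\subsection{Passing to smaller scales}
Consider a sequence of paths on intervals $I_n$, each for some system, with errors $\theta_n\to0$ and $m(I_n)=O(1)$. We often omit the index $n$, so that an ``interval'' is a sequence of intervals. Put
\[
E(J):=\Delta_J(f\circ x)+\frac{\|\Delta_Jx\|^2}{|J|},
\]
and call $J\subseteq I$ \emph{bad} if $\lim E(J)>0$.

\begin{lemma}\label{zoom}
Let $J$ be bad. There are a bad interval $J'\subseteq J$ with $|J'|=o(|J|)$, an interval $L\subseteq J$ and fields $\xi$ with $\mathrm{Lip}(\xi)=O(1)$ such that, for any choice of times $u\in J'$,
\begin{itemize}
\item[(a)] $\ip{\xi(x(t))}{g(t)}=O(1)$, uniformly for almost every $t\in J'$,
\item[(b)] $\ip{\xi(x(u))}{\bar g(L)}$ has a finite non-zero limit,
\item[(c)] one of the following holds:
\[
\textup{(H)}\ \ |J|=O(|L|)\ \text{ and }\ \xi(x(u))=O(|J|^{1/2});\qquad
\textup{(V)}\ \ L=J'\ \text{ and }\ \xi(x(u))=o(|J|^{1/2}).
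\]
\end{itemize}
\end{lemma}
\begin{proof}
Rescale with $h=1$ so that $J=[0,1]$, $x_n(0)=0$ and $\phi_n(0)=0$, where $\phi_n:=f^n\circ x_n$. We apply Lemma \ref{lifting}(b) to the rescaled systems. On $J$, the curves $x_n$ are equicontinuous and converge uniformly to a continuous curve $x_\infty$. By \eqref{mod}, the increments of $w_n$ on $J$ tend to zero.

\emph{Step 1 \textbf{(Choosing a point and a tangent vector)}:} Let $b:=x_\infty(1)$, $2\kappa:=\lim E(J)$ and
\[
\Phi_n(t):=\phi_n(t)+2\ip b{x_n(t)}-(\|b\|^2+\kappa)t.
\]
Then $\Phi_n(0)=0$ and $\Phi_n(1)\to\kappa$. For $\ell\in(0,\kappa)$ and most $n$, let $s_n(\ell)$ be the last time in $[0,1]$ at which $\Phi_n=\ell$. Put
\[
s(\ell):=\lim s_n(\ell),\qquad P(\ell):=\lim\big(x_n(s_n(\ell)),\phi_n(s_n(\ell))\big).
\]
The function $s$ is non-decreasing, so it is continuous outside a countable set. As $\Phi_n(s_n(\ell))=\ell$, the function $P$ is continuous wherever $s$ is.

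Some stratum $S$ contains $P(\ell)$ for uncountably many continuity points $\ell$. Among these we can find $\ell$ and a sequence $\ell_k\downarrow\ell$. Let
\[
L_k:=[s_n(\ell),s_n(\ell_k)],\qquad\tau_k:=s(\ell_k)-s(\ell),\qquad(y_k,\psi_k):=P(\ell_k)-P(\ell).
\]
By the definition of $\Phi_n$,
\begin{equation}\label{gain}
\psi_k+2\ip b{y_k}>(\|b\|^2+\kappa)\tau_k.
\end{equation}
So $\lambda_k:=\|(y_k,\psi_k)\|$ is positive and $\tau_k/\lambda_k$ is bounded. Passing to a subsequence, $\tau_k/\lambda_k\to\nu\ge0$ and $(y_k,\psi_k)/\lambda_k\to(e,\sigma)$. The latter is a unit vector tangent to $S$ at $P(\ell)$, and so it is liftable.

For $\mu>0$, let $J^\mu$ be the largest interval in $[0,1]$ that starts at $s_n(\ell)$ and has $m(J^\mu)\le\mu$. Take lifts $\xi$ of $(e,\sigma)$ with constants $\eta,A,r$. If $\mu$ is small, then for most $n$ inequality \eqref{lift} applies along $J^\mu$. Lemma \ref{avg} then gives
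\begin{equation}\label{tested}
|\ip{\xi(x(u))}{\bar g(L)}-\sigma|\le\eta+C_1A\mu\qquad\text{whenever }u\in L\subseteq J^\mu.
\end{equation}

\emph{Step 2 \textbf{(Length of $J^\mu$)}:} We claim that $|J^\mu|\to0$ for all small $\mu$. Otherwise, by monotonicity, $\lim|J^\mu|>0$ for every $\mu$.

If $\tau_k=0$ for some $k$, then for every $\mu$ we have $L_k\subseteq J^\mu$ for most $n$. This forces $y_k=0$ and $\psi_k=0$, contrary to \eqref{gain}. So $\tau_k>0$, and $\bar g(L_k)\to-y_k/\tau_k$.

For each $\mu$, inequality \eqref{tested} applies to $L_k$ once $k$ is large. Letting $k\to\infty$, then $\mu\to0$, and then $\eta\to0$, we get $\ip e{y_k}/\tau_k\to-\sigma$. In particular $e\ne0$, since otherwise $\sigma=0$ too. Multiplying by $\tau_k/\lambda_k$ gives $\|e\|^2=-\sigma\nu$, so $\nu>0$. On the other hand, \eqref{gain} gives $\sigma+2\ip be\ge(\|b\|^2+\kappa)\nu$. Multiplying this by $\nu$, we obtain
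\[
-\|e-\nu b\|^2\ge\kappa\nu^2>0,
\]
which is absurd. The claim follows.

\emph{Step 3 \textbf{(A smaller bad interval)}:} Fix $\eta=1/4$. Fix $\mu<\kappa-\ell$ so small that \eqref{tested} holds, $C_1A\mu\le1/4$ and $|J^\mu|\to0$. On $J^\mu$ the increments of $x_n$ tend to zero, so those of $\Phi_n$ and $\phi_n$ differ by $o(1)$. Since $\Phi_n(1)-\ell\to\kappa-\ell>\mu$, the interval $J^\mu$ ends before time $1$ for most $n$. By continuity, $m(J^\mu)=\mu$.

Let $J'$ maximize $E$ among the subintervals of $J^\mu$. On $J^\mu$ we have
\[
-o(1)\le\phi_n(t)-\phi_n(s_n(\ell))\le E(J'),
\]
where the lower bound holds because $\Phi_n\ge\ell$ after time $s_n(\ell)$. Hence every $L\subseteq J^\mu$ satisfies $|\Delta_L\phi_n|\le E(J')+o(1)$ and $\|\Delta_Lx\|^2/|L|\le2E(J')+o(1)$. So $\mu\le3E(J')+o(1)$, and $J'$ is bad.

\emph{Step 4 \textbf{(Choosing $L$)}:} Part (a) holds by \eqref{lift}, and $\xi(x(u))\to e$ for $u\in J'$. If $e=0$, then $|\sigma|=1$. In this case $L:=J'$ satisfies (V), and (b) follows from \eqref{tested}.

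If $e\ne0$, choose $k$ with $\ip e{y_k}>0$. Then $y_k\ne0$, so $\tau_k>0$. In this case $L:=L_k$ satisfies (H), and the limit in (b) is $-\ip e{y_k}/\tau_k$. Undoing the rescaling multiplies $\xi$ by $|J|^{1/2}$ and leaves the inner products unchanged.
\end{proof}

\begin{lemma}\label{nobad}
There is no bad interval.
\end{lemma}
\begin{proof}
Suppose $J_1$ is bad. Applying Lemma \ref{zoom} repeatedly, we get intervals $J_{k+1}:=J_k'$ and $L_k$, and fields $\xi_k$, for $1\le k\le2d+1$. Take $u\in J_{2d+2}$ and put
\[
H_{kl}:=\ip{\xi_k(x(u))}{\bar g(L_l)}.
\]
Keep $d+1$ indices for which the same alternative, (H) or (V), holds. For every $n$, the resulting square matrix is singular, since the vectors involved lie in $\R^d$. Its diagonal entries have finite non-zero limits.

Let $k>l$, so that $J_k\subseteq J_{l+1}$. By \eqref{gbar}, $H_{kl}=O\big((|J_k|/|J_l|)^{1/2}\big)$ in case (H), and $H_{kl}=o\big((|J_k|/|J_{l+1}|)^{1/2}\big)$ in case (V). In both cases $H_{kl}\to0$.

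Let $k<l$, so that $L_l\subseteq J_{k+1}$. By Lemma \ref{avg} and Lemma \ref{zoom}(a), $\ip{\xi_k(x(u'))}{\bar g(L_l)}=O(1)$ for $u'\in L_l$. In case (V) we may take $u'=u$. In case (H), both $u$ and $u'$ lie in $J_l$, and replacing $u'$ by $u$ costs $O(|J_l|^{1/2}|L_l|^{-1/2})=O(1)$. So $H_{kl}=O(1)$.

The matrices therefore converge to a triangular matrix with non-zero diagonal. This is impossible for singular matrices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) Let $\tilde E(J):=\Delta_J(f\circ x)+\|\Delta_Jx\|^2/(2|J|)$, and suppose that $\tilde E(I)/\theta\to\infty$ along a sequence of paths. Restricting a path does not increase its error. So we may assume that $I$ maximizes $\tilde E$ among its subintervals. Put $h:=\tilde E(I)+|\Delta_I(f\circ x)|$.

On no subinterval does $f\circ x$ increase by more than $\tilde E(I)$, so its oscillation is at most $2h$. Hence $\|\Delta_Lx\|^2/|L|\le6h$ for all $L\subseteq I$, and $m(I)\le\theta+8h$. If $\Delta_I(f\circ x)\le0$, then $E(I)=2\tilde E(I)+|\Delta_I(f\circ x)|\ge h$. Otherwise $E(I)\ge\tilde E(I)\ge h/2$.

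After rescaling by $h$, we have $\theta\to0$, $m(I)=O(1)$ and $E(I)\ge1/2$. This contradicts Lemma \ref{nobad}. Note that (a) holds with the same constant for all systems.

(b) Suppose that $\theta(R^2/h)/h\to0$ along a sequence of paths. Rescale so that $h=R=1$, $x(0)=0$ and $f(x(0))=0$. Then $\theta(1)\to0$. By \eqref{mod}, $\theta(T')\le(1+32T')\theta(1)$ for $T'\ge1$. So there are $T_n\to\infty$ with $\theta(T_n)\to0$. Rescale once more, with $h=1$ and $\rho=\sqrt{T_n}$. Now $x_n\to0$ uniformly, and the restrictions to intervals of length at most one have uniformly vanishing error.

By Lemma \ref{lifting}(a), there is $c\in(0,1)$ such that the vector $(0,1)$ is liftable at $(0,c)$. Take lifts $\xi$ with $\eta=1/2$ and constants $A,r$, and fix a small $\mu>0$. There is an interval on which $f\circ x$ passes from $c-\mu$ to $c+\mu$ and stays between these values. By (a), its length exceeds one for most $n$.

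Restrict the path to a subinterval $J$ of it of length one. By (a) again, $m(J)\le6\mu+o(1)$. For $u\in J$ we have $\xi(x(u))\to0$. So \eqref{lift}, \eqref{gbar} and Lemma \ref{avg} give
\[
\frac12\le\int_J\ip{\xi(x(t))}{g(t)}\,dt\le6C_1A\mu+o(1).
\]
This is false for small $\mu$.
\end{proof}

\section{Proof of the stability theorem (Thm.~\ref{stab})}\label{prfstab}
In this section, $c$ denotes positive constants that do not depend on the starting index or the starting point.

\emph{Step 1 \textbf{(Sufficiency)}:} Assume (a), so that in particular $\varpi_0(1)<\infty$. Let $\eta\le1$ and $\ell:=\max\{f(X_{n_0}),\ell_0\}$. Suppose that $f(X_n)>(1+\eta)\ell$ for some $n>n_0$. In Lemma \ref{interp} we have $r\le c$. So, if $\ell_0$ is large, $f(x(\cdot))$ starts below $(1+\eta/4)\ell$ and reaches $(1+\eta/2)\ell$.

Stop the path when it first reaches this level. It has then risen by $h\ge\eta\ell/4$. Since $f$ has growth $\gamma$, it has stayed within distance $R=c\,\ell^{1/\gamma}$ of its starting point. Theorem \ref{main}(b) gives
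\[
\frac{\eta\ell}4\le c+c\int_1^{T+2}\Big(\frac{\varpi_0(\tau)}\tau\Big)^2d\tau,\qquad T:=\frac c\eta\,\ell^{(2-\gamma)/\gamma}.
\]
By (a), the integral is $o(T^{\gamma/(2-\gamma)})=o(\ell)$. This is a contradiction for large $\ell_0$.

\emph{Step 2 \textbf{(Necessity)}:} Suppose (a) fails. Since $W$ is piecewise linear and the step sizes are bounded, there are $\lambda>0$ and pairs $n_0<n_1$ for which $v:=W(t(n_1))-W(t(n_0))$ is arbitrarily large and
\[
t(n_1)-t(n_0)\le\lambda\|v\|^{2-\gamma}.
\]
Decreasing $n_1$ if necessary, we may assume that $\|W(t(n))-W(t(n_0))\|\le\|v\|$ for $n_0\le n\le n_1$.

Take $|\mathcal I|=1$, $f(x)=(1+\|x\|^2)^{\gamma/2}/(2\lambda)$ and $X_{n_0}=3v$. Where $\|x\|\ge\|v\|$ we have $\|\nabla f(x)\|\le\|v\|^{\gamma-1}/(2\lambda)$. By induction, up to iteration $n_1$ the iterates satisfy $\|X_n\|\ge\|v\|$ and the accumulated drift has norm at most $\|v\|/2$. Hence $\|X_{n_1}\|\ge\frac72\|v\|$. As $\|v\|\to\infty$, we get $f(X_{n_0})\to\infty$ and $f(X_{n_1})\ge((7/6)^\gamma-o(1))f(X_{n_0})$. So (b) fails.

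The last assertion of the theorem follows by letting $\gamma\downarrow0$.\qed

\begin{proof}[Proof of Corollary \ref{mart}]
For $k\ge1$ and $j\ge0$, consider the block of indices $n$ with $j2^k\le t(n)<(j+1)2^k$. The step sizes in it sum to at most $c2^k$. Let $S_{kj}$ be the largest norm of a partial sum of $a(n)M_{n+1}$ within the block.

In case (a), the inequalities of Burkholder, Minkowski and Jensen give
\[
\mathbb E S_{kj}^q\le c\Big(\sum a(n)^2\Big)^{q/2}\le c\,2^{k(q/2-1)}\sum a(n)^{1+q/2},
\]
where the sums run over the block. Hence $\sum_j\mathbb P(S_{kj}^2>k2^k)\le c2^{-k}$.

In case (b), the exponential maximal inequality gives $\mathbb P(S_{kj}^2>k2^k)\le2d\,e^{-k/(ca(n))}$, where $a(n)$ is the largest step size in the block. Since the step sizes are bounded, $\sum_n\sum_{k\ge1}e^{-k/(ca(n))}<\infty$.

In both cases, the Borel--Cantelli lemma shows that almost surely $\sup_jS_{kj}^2\le k2^k$ for all large $k$. A window of length $2^k$ involves a bounded number of blocks. So $\varpi_0(\tau)=O(\sqrt{\tau\log\tau})$ almost surely, and Theorem \ref{stab} applies.
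\end{proof}

\section{Conclusions and directions for future work}\label{concl}
For schemes driven by a tame potential, we have shown that the noise acts only through its averages, uniformly in time and space. This gives the exact condition on the noise under which such schemes are uniformly stable without resetting.

Several questions remain open. The constant in Theorem \ref{main} comes from a compactness argument, and we have no explicit bound for it in terms of the dimension and the degree. The remark after Corollary \ref{conv} uses subgradients from distant points. So it does not exclude that Corollary \ref{descent} holds in every o-minimal structure, which would cover the logistic and softmax losses. Finally, it would be of interest to know which tame mean fields other than gradients admit a similar inequality.

\appendix
\section{Facts from o-minimal geometry}\label{omin}
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$, called definable, with the following properties. It contains the algebraic sets and is closed under Boolean operations, products and projections, and its subsets of $\R$ are finite unions of points and intervals. A map is definable if its graph is. A \emph{definable family} consists of the fibers of one definable set. The structure is \emph{polynomially bounded} if every definable function $\R\to\R$ is bounded by a polynomial near $+\infty$. The semialgebraic sets and the globally subanalytic sets are examples. For (O1)--(O3) see \cite{vdd,vdm}.
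\begin{itemize}
\item[(O1)] A set described by a first order formula in definable sets is definable. A definable family of non-empty sets has a definable selection.
\item[(O2)] In a definable family of subsets of $\R$, the number of components is bounded. For a definable family of real functions on subsets of $\R$, there is $k$ such that each domain splits into at most $k$ points and open intervals, on each of which the function is $C^2$ and monotone. Hence, if a member $u$ satisfies $|u|\le r$, then $\{|u'|>\eta\}$ has measure at most $2kr/\eta$.
\item[(O3)] A definable set is a finite disjoint union of $C^1$ cells, each definably diffeomorphic to an open subset of some $\R^k$. A definable subset of $\R^k$ with empty interior has dimension less than $k$. Every finite definable partition of $\R^k$ is refined by a \emph{stratification}. This is a finite partition into definable $C^1$ submanifolds, in which the closure of each stratum consists of that stratum and strata of lower dimension.
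\item[(O4)] (Marker and Steinhorn \cite{ms}; see also \cite{vdlim}.) Let $Y\subseteq\R^k\times\R^l$ be definable, let $p_n\in\R^k$, and fix an ultrafilter on $\mathbb N$. Then $\{y\in\R^l:(p_n,y)\in Y\text{ for most }n\}$ is definable.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{logder}]
Working coordinatewise, we may assume that the functions are real valued. Suppose that for every $n$ there is a member $u_n$ with $|u_n'|>n|u_n|$ on a set of measure greater than $\lambda$. On this set $\psi_n:=u_n/u_n'$ satisfies $|\psi_n|<1/n$, and $u_n$ has only finitely many zeros. By (O2), $|\psi_n'|\le n^{-1/2}$ outside a set of measure $O(n^{-1/2})$.

By (O2) again, for large $n$ there is an interval, of length bounded below, on which $u_n$ is $C^2$ and non-zero and both bounds hold. Let $s_n$ be its midpoint, and put
\[
v_n(t):=\frac{u_n(s_n+t\psi_n(s_n))}{u_n(s_n)}.
\]
Then $(\log v_n)'(t)=\psi_n(s_n)/\psi_n(s_n+t\psi_n(s_n))\to1$ locally uniformly on $\R$, so $v_n(t)\to e^t$. The functions $v_n$ belong to one definable family. Applying (O4) to their epigraphs shows that the exponential function is definable. This contradicts polynomial boundedness.
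\end{proof}

\section{Proof of Lemma \ref{interp}}\label{prfint}
Shift time and $W$ so that $t(n_0)=0$ and $W(0)=0$, and write $\epsilon:=\epsilon(n_0)\le3K$. Let $g_n\in D_{Z_n}(X_n)$ be the element used in \eqref{rec}. Let $\hat X,\hat Z,\hat g$ be the step functions equal to $X_n,Z_n,g_n$ on $[t(n),t(n+1))$. The linear interpolation of the iterates is
\[
\bar X(t)=X_{n_0}-\int_0^t\hat g(s)\,ds+W(t).
\]
We first spread the use of each $D_i$ evenly over time. Let $N_i(t):=\int_0^t1_{\{\hat Z=i\}}$, so that $|N_i(t)-\pi_it|\le\epsilon$. Put $\lambda_i(t):=\sup\{s:N_i(s)\le\pi_it\}$. Then $N_i(\lambda_i(t))=\pi_it$, $\hat Z(\lambda_i(t))=i$ and $|\lambda_i(t)-t|\le\epsilon/\pi_i$. By a change of variables,
\[
\int_0^t\pi_i\,\hat g(\lambda_i(s))\,ds=\int_0^{\lambda_i(t)}\hat g\,1_{\{\hat Z=i\}},
\]
and this differs from $\int_0^t\hat g\,1_{\{\hat Z=i\}}$ by at most $K\epsilon$. Define
\[
w(t):=\int_t^{t+1}W(s)\,ds,\qquad x(t):=X_{n_0}-\int_0^t\sum_i\pi_i\,\hat g(\lambda_i(s))\,ds+w(t).
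\]
Then $\|x(t)-\bar X(t)\|\le|\mathcal I|K\epsilon+\varpi_{n_0}(1)$. The iterate $\hat X(\lambda_i(t))$ is a value of $\bar X$ at a time within $\epsilon':=\epsilon+\epsilon/\pi_i$ of $t$. So it lies within $K\epsilon'+(1+\epsilon')\varpi_{n_0}(1)$ of $\bar X(t)$. This proves (a) and (b).

By (A1), each $f_i$ is $K$-Lipschitz, so $D_i(x+rU)\subseteq G_i^{Kr}(x)$. The modulus of $w$ is at most $\min\{\tau\varpi_{n_0}(1),\varpi_{n_0}(\tau)\}$. Since $\varpi_{n_0}(1)^2\le2\int_1^2(\varpi_{n_0}(\tau)/\tau)^2d\tau$, part (c) follows.\qed

\end{document}
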